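# Online Resource Allocation with an Endogenous Markov State: Two Resources Make Sublinear Regret Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2026) bounds the regret of LP re-solving for online resource allocation with a controlled Markov state under regularity assumptions, and asks for a benchmark tighter than the fluid LP. We prove limits on weakening the assumptions and on tightening the benchmark. We first give an eight-state system with two resources whose optimal regret at per-round capacity $(3+u,3)$, $0<u\le1$, is bounded if $1/u$ is an integer and linear otherwise. Hence no fixed linear or semidefinite program with the capacity as its right-hand side is tight to first order. For a larger fixed system with two resources, it is undecidable whether the optimal regret at a given rational capacity is bounded or linear. Under Chen's assumptions of uniqueness, irreducibility and constant-cost entrance, undecidability returns at order $\sqrt T$. On our instances, the best policy that stays in the optimal target class loses either $O(1)$ or $\Theta(\sqrt T)$ against the optimal policy, and no algorithm can tell which. Finally, we characterize the instances with sublinear regret. They can be recognized in polynomial time when there is one resource or the LP optimum is unique.

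## 1 Introduction

An operator runs a computing cluster on a monthly energy allowance and a monthly token allowance. She may keep the current configuration as long as she likes. She may also reconfigure, but the attempt can fail and leave the cluster in a fallback mode for the rest of the month. To plan, she solves a linear program that divides the month among the configurations. She would like to know whether any policy earns roughly what this program promises.

This is online resource allocation with an endogenous Markov state, a model introduced by Chen (2026). In each of $T$ rounds a request arrives, and an action earns a reward, consumes inventory and changes a finite state at random.

Without the state, the operator's question is settled. The fluid LP is within $O(\sqrt T)$ of the optimal value. The hindsight LP, which uses the realized request frequencies, is within $O(1)$ in expectation.

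With the state, Chen proves $O(\sqrt T)$ regret against the fluid LP when its optimum is unique and induces an irreducible chain that can be entered cheaply. An example shows that regret can be linear without irreducibility. This leaves two questions, the second of which is raised in Section 2.3 of that paper.

- **Q1.** Can these assumptions be replaced by a checkable condition that holds exactly when sublinear regret is attainable?
- **Q2.** Is there a tighter benchmark that plays the role of the hindsight LP?

We answer Q1 in the negative, and we answer Q2 in the negative for benchmarks given by finite mathematical programs.

### 1.1 Main contributions

**A capacity that must be a unit fraction.** Theorem 4.1 gives a system with eight states, two resources and one request type. Its fluid value at capacity $(3+u,3)$ is $7+u$. Its optimal regret is $O(1)$ for $u=1,\frac12,\frac13,\dots$ and $\Theta(T)$ for every other $u\in(0,1]$. It follows that no semialgebraic upper bound improves on the fluid LP for small $u$.

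**Bounded versus linear regret.** Theorem 4.3 gives one fixed system with two resources for which this distinction is undecidable. The capacity is the only input.

**The square-root term under regularity.** Theorem 5.1 keeps every hypothesis of Chen's $O(\sqrt T)$ theorem. On its instances, re-solving never leaves the support of the LP optimum, whatever the schedule or thresholding rule. Whether this restriction costs $O(1)$ or $\Theta(\sqrt T)$ is undecidable. Consequently, no algorithm can produce a hindsight-type program that is always accurate to $o(\sqrt T)$.

**The boundary of decidability.** Theorem 6.1 characterizes sublinear regret for all instances. Section 6 also shows that Theorem 4.3 needs both a second resource and a non-unique optimum. Table 1 collects the results.

**Table 1.** Decision problems for instances with rational data.

| Question | Instances | Status |
|---|---|---|
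| Is the optimal regret $o(T)$? | one resource | polynomial time |
| Is the optimal regret $o(T)$? | unique LP optimum | polynomial time |
| Is the optimal regret $o(T)$? | two or more resources | undecidable, $\Pi^0_1$-complete |
| Does staying in the target class cost $o(\sqrt T)$? | regular, two resources | undecidable |

These results concern exact asymptotics. For a given $T$, dynamic programming still computes the optimal value, and we do not exclude approximating the leading constants to a prescribed accuracy.

### 1.2 Related work

In the state-free problem, Jasin and Kumar (2012) obtain bounded regret under nondegeneracy. Bumpensanti and Wang (2020) and Vera and Banerjee (2021) remove that assumption by comparing with the hindsight LP. For the Markov model, the lower bounds on the optimal known-prior regret in Chen (2026, Propositions 5.1 and 5.4) are examples with one and two states.

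Section 6 uses the decomposition of a Markov decision process into end components (Ross and Varadarajan, 1991; de Alfaro, 1997). Krishna et al. (2014) chain linear programs across components in a deterministic hybrid model, where no component is revisited and reachability is NP-complete.

**Undecidability.** Gamarnik (2002) simulates counter machines to show that stability of certain queueing systems is undecidable. For Markov decision processes, undecidability is known with unbounded counters (Abdulla et al., 2016) and with multidimensional weights of both signs (Randour et al., 2017). The latter problem becomes decidable for nonnegative weights. Our consumption is nonnegative, and undecidability appears only as $T\to\infty$.

The closest techniques come from weighted timed games (Brihaye et al., 2005; Bouyer et al., 2015; Guilmant et al., 2025). We borrow their pattern in which one player simulates a machine and each step can be challenged. The encoding by powers of 2, 3 and 5, with the third prime keeping the stored number monotone, appears in Guilmant et al. (2025).

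Those games have guards, clock resets and an adversary. The allocation model has none of these: actions are available regardless of the inventory level, and the objective is an expected reward. Our main technical step, Lemma 3.1, obtains exact arithmetic on the ratio of inventory to time from random absorption alone.

## 2 Model and benchmarks

We use the model of Chen (2026) with a known prior. A *system* has:

- finite sets $\mathcal S,\mathcal J,\mathcal A$ of states, request types and actions, and an initial state $s_1$;
- a prior $p>0$ and a transition kernel $P(\cdot\mid s,a)$;
- rewards $r(s,j,a)\ge0$ and consumption vectors $c(s,j,a)\in\mathbb R^m_+$.

A null action earns and consumes nothing, and every other action has nonzero consumption. An *instance* is a system together with a capacity $\rho\in\mathbb R^m_{++}$.

The inventory $B$ starts at $\rho T$. In each round the decision maker sees the state and a fresh request drawn from $p$, and then acts. The process ends after round $T$, or after the first round that leaves some $B_i\le0$. The reward of the last round counts. We write $V_T^*$ for the optimal expected reward of a nonanticipating policy.

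### 2.1 The stationary LP

For $\zeta\ge0$ indexed by $(s,j,a)$, put $q_s=\sum_{j,a}\zeta_{sja}$. The value $G(\rho)$ is the maximum of $\sum r(s,j,a)\zeta_{sja}$ subject to

$$
\sum_a\zeta_{sja}=p_jq_s,\qquad q_{s'}=\sum_{s,j,a}P(s'\mid s,a)\zeta_{sja}, \tag{1}
$$

$$
\sum_sq_s=1,\qquad \sum_{s,j,a}c(s,j,a)\zeta_{sja}\le\rho. \tag{2}
$$

The *optimal regret* is $\mathrm{Reg}_T=TG(\rho)-V_T^*$.

Chen measures regret against a transient LP with value $\Phi_T$, and shows $V_T^*\le\Phi_T\le TG(\rho)+O(1)$ (Lemmas 2.1 and 2.2 there). Also $\Phi_T\ge(T-1)G(\rho)$, because $T-1$ copies of an optimal $\zeta$ and one terminal null round at $s_1$ are feasible for that LP. The two notions of regret therefore differ by $O(1)$.

### 2.2 Regularity assumptions

We call an instance *regular* if it meets the hypotheses of Chen's Theorem 5.2:

1. The stationary LP has a unique optimum $\zeta^*$. Its *target class* is $\mathcal R^*=\{s:q^*_s>0\}$.
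2. The rule that plays $a$ with probability $\zeta^*_{sja}/(p_jq^*_s)$ induces an irreducible chain on $\mathcal R^*$.
3. Some fixed policy reaches $\mathcal R^*$ in finite expected time when resources are unlimited.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Asymptotic constants may depend on the instance.

## 3 Running a program on two resources

### 3.1 Programs

A *program* is a finite directed graph on a node set $Q$ that manipulates one real number $N$. Nodes are of four kinds.

- A *choice* has two successors, and the decision maker selects one.
- A *coin* has two successors, and nature selects one.
- An *operation* has one successor and replaces $N$ by $k(N-\alpha)$. Either $(\alpha,k)=(1,1)$, which subtracts one, or $\alpha=0$ and $k\ge3/2$ is rational, which multiplies by $k$.
- A *test* has no successor. A test may be marked as a *prize*.

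Every cycle must contain an operation. A play *fails* if $N$ becomes negative or if it reaches a test with $N\ne0$. A position $(v,N)$ is *safe* if the decision maker has a strategy under which no play from it fails. Infinite plays are allowed.

### 3.2 The system of a program

Let $H$ be $T$ minus the number of non-null rounds so far. Define three *registers*

$$
x=B_1-3H,\qquad y=B_2-3H,\qquad w=H-x-y,
$$

and write $z=(w,x,y)$, with unit vectors $e_w,e_x,e_y$.

A *direction* is a vector $d$ with $d_w+d_x+d_y=-1$. An action with direction $d$ has

$$
c=(3-d_x,\;3-d_y),\qquad r=1+c_1+c_2, \tag{3}
$$

and therefore adds exactly $d$ to $z$.

A *side* is $\sigma\in\{x,y\}$, and $\bar\sigma$ denotes the other side. A positive multiple of $Ne_w+e_\sigma$ represents the number $N$. The system has one request type, a state $(v,\sigma)$ for each node and side, and two *audit* states. Table 2 lists its actions, which are *loops* and *moves*. The null action keeps the state. A state with fewer listed actions than others repeats one of them.

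**Table 2.** Non-null actions. The successors of $v$ are $v'$ and $v''$.

| State | Action | Direction | Next state |
|---|---|---|---|
| $(v,\sigma)$, choice | two moves | $-e_w$ | $(v',\sigma)$ or $(v'',\sigma)$, as selected |
| $(v,\sigma)$, coin | move | $-e_w$ | $(v',\sigma)$ or $(v'',\sigma)$, each w.p. $\frac12$ |
| $(v,\sigma)$, operation | loop | $\dfrac{-\alpha e_w-e_\sigma+k^{-1}e_{\bar\sigma}}{\alpha+1-k^{-1}}$ | same |
| $(v,\sigma)$, operation | move | $-e_w$ | $(v',\bar\sigma)$ w.p. $\frac14$, $\mathrm{audit}_{\bar\sigma}$ w.p. $\frac34$ |
| $(v,\sigma)$, test | loop | $-e_\sigma$ | same |
| $\mathrm{audit}_\sigma$ | two loops | $-e_w$ and $-e_\sigma$ | same |

Every non-null action consumes between 1 and 6 units of each resource, so rewards are at most 13.

By (3), a policy loses little only if it uses up its time and both inventories together, that is, only if it ends near $z=0$. At an operation, the intended behavior is to loop until register $\sigma$ is empty. This turns $Ne_w+e_\sigma$ into

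$$
k^{-1}\bigl(k(N-\alpha)e_w+e_{\bar\sigma}\bigr), \tag{4}
$$

which represents $k(N-\alpha)$. The state $\mathrm{audit}_{\bar\sigma}$ cannot change register $\sigma$, so it penalizes any other duration.

### 3.3 Plans and audits

A *plan* is a continuous version of a deterministic policy. At each state it visits, it runs the available loops for nonnegative real durations, and then stops or makes a move. In a plan, moves leave $z$ unchanged, and there is no constraint on time or inventory.

Fix a prize rate $b\in[0,1)$. The *cost* of a plan is the expectation of

$$
\|z^{\rm end}\|-b\cdot(\text{duration of the loop at a prize test}).
$$

Let $D(s,z)$ be the infimum of the cost from state $s$ and registers $z$. Define

$$
F(v,N)=D\bigl((v,\sigma),Ne_w+e_\sigma\bigr),
$$

which by symmetry does not depend on $\sigma$.

**Lemma 3.1 (Audit inequalities).** *The function $D(s,\cdot)$ is finite, positively homogeneous and 1-Lipschitz. For every real $N$:*

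1. *$F(v,N)\ge N^--b$ at every node.*
2. *At a test, $F(v,N)\ge|N|-b\,\mathbf 1\{v\text{ is a prize}\}$.*
3. *At a choice, $F(v,N)$ is at least the minimum of $F(v',N)$ and $F(v'',N)$. At a coin, it is at least their average.*
4. *At an operation, $F(v,N)\ge\frac1{4k}F\bigl(v',k(N-\alpha)\bigr)$.*

Part 4 has no error term: the audit offsets any later gain from altering the stored number.

A safe strategy defines an *honest plan*. This plan follows the strategy at choices, performs (4) at operations, and empties the registers at the final audit or test. Safety gives $w\ge0$ at an audit and $w=0$ at a test, so the honest plan ends at $z=0$ almost surely.

**Proposition 3.2.** *Start the system of a program in $(v,x)$ with capacity $(3+u,3)$, where $0<u\le1$. Then $G=7+u$. If $(v,1/u-1)$ is safe, then $\mathrm{Reg}_T\le234|Q|$ for all $T$. Otherwise $\mathrm{Reg}_T=\Theta(T)$.*

## 4 Sublinear regret without regularity

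### 4.1 An eight-state example

For an integer $\nu\ge1$, the *counting cycle* consists of a test and nodes $v_{\nu,0},\dots,v_{\nu,\nu}$. For $i\ge1$, node $v_{\nu,i}$ subtracts one and leads to $v_{\nu,i-1}$. Node $v_{\nu,0}$ is a choice between the test and $v_{\nu,\nu}$.

A play that never takes the test makes $N$ negative. Hence, for $0\le i<\nu$,

$$
(v_{\nu,i},N)\text{ is safe}\iff N\in\{i,\,i+\nu,\,i+2\nu,\dots\}. \tag{5}
$$

For $\nu=1$ the program has three nodes, so Proposition 3.2 gives the following.

**Theorem 4.1.** *There is a system with eight states, two resources, one request type and three actions with this property. At capacity $(3+u,3)$, $0<u\le1$, the fluid value is $7+u$, and*

$$
\mathrm{Reg}_T=\begin{cases}O(1)&\text{if }1/u\text{ is an integer},\\ \Theta(T)&\text{otherwise}.\end{cases}
$$

A function is *semialgebraic* if its graph is a finite Boolean combination of sets given by polynomial inequalities. By quantifier elimination (Tarski, 1951), this includes the value of any fixed linear, semidefinite or polynomial program whose data are polynomial in $u$. Bounded integer variables are also allowed.

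**Corollary 4.2.** *For this system, let $g$ be semialgebraic with $V_T^*\le Tg(u)+o(T)$ for each $u\in(0,1]$. Then $g(u)\ge7+u$ for all sufficiently small $u$. In particular, $Tg(u)-V_T^*=\Omega(T)$ for every small $u$ that is not a unit fraction.*

### 4.2 Undecidability

A *two-counter machine* has two nonnegative integer counters and finitely many instructions. An instruction either increments a counter, branches on whether a counter is zero and decrements it if not, or halts. We use two facts from Minsky (1967, Chapter 14):

- It is undecidable whether a given machine halts from counters $(0,0)$.
- For one fixed machine, the set of $i$ such that it halts from $(i,0)$ is complete among recursively enumerable sets.

Name the counters $\nu=2$ and $\nu=3$. A positive integer $N$ encodes counter $\nu$ as the exponent of $\nu$ in $N$. Each instruction becomes a node, as follows.

- **Increment $\nu$.** The node multiplies by $\nu$ and leads to the next instruction.
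- **Branch on $\nu$.** The node is a choice between two coins, which represent two claims.
  - The coin *positive* leads either to a multiplication by $5/\nu$ followed by the instruction for a positive counter, or to $v_{\nu,0}$.
  - The coin *zero* leads either to a multiplication by $5$ followed by the instruction for a zero counter, or to a choice between $v_{\nu,1}$ and $v_{\nu,\nu-1}$.
- **Halt.** The node is a test.

No test is a prize. We call the second successor of each coin its *verifier*.

**Theorem 4.3.** *There are a constant $C$ and a fixed rational system with two resources, one request type and three actions such that the following holds. At each capacity*

$$
\rho^{(i)}=\Bigl(3+\frac1{2^i+1},\;3\Bigr),\qquad i=0,1,2,\dots,
$$

*either $\mathrm{Reg}_T\le C$ for all $T$, or $\mathrm{Reg}_T=\Theta(T)$. The set of $i$ in the first case is $\Pi^0_1$-complete, and hence undecidable.*

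Thus every decidable sufficient condition for sublinear regret misses infinitely many capacities at which regret is bounded. Moreover, in the linear case the first horizon with $\mathrm{Reg}_T>C$ has no computable upper bound in terms of $i$. Such a bound would let dynamic programming decide the question.

## 5 The square-root term under regularity

Modify the program of a machine so that each halting instruction is the node $v_{1,0}$ of a counting cycle whose test is a prize. Let $v_0$ be the node of the first instruction, and take $b=1/32$.

**Lemma 5.1.** *The strategy that makes only true claims, and counts down correctly, is safe from $(v_0,1)$. If the machine halts from $(0,0)$, its honest plan from $e_w+e_x$ has expected prize duration $\eta>0$. If the machine does not halt, then $F(v_0,1)\ge0$.*

We now add a *home* state, which is the initial state, and an absorbing *balance* state. There are two equally likely request types, and $\rho=(3,3)$.

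- At home, actions $a^1$ and $a^2$ keep the state and consume $(2,3)$ and $(4,3)$. Action $a^i$ earns $1+c_1+c_2$ on a request of type $i$. On the other type, a *mismatch*, it earns $1/8$ less.
- A third action *departs* from home with direction $-e_w$. It leads to $(v_0,x)$ with probability $1/4$ and to the balance state otherwise.
- The balance state has one loop, with direction $-(e_w+e_x)/2$.
- The departure and all non-null actions away from home earn $1/32$ less than in (3). The loop at the prize test then receives an extra $1/512$.

The null action keeps the state everywhere. Let $V_T^{\rm in}$ be the optimal value among policies that never leave $\mathcal R^*$.

**Theorem 5.2.** *For every machine this instance is regular, with $\mathcal R^*=\{\text{home}\}$, $G(\rho)=7$ and*

$$
V_T^{\rm in}=7T-\tfrac1{16}\sqrt{2T/\pi}+O(1).
$$

*Moreover,*

$$
V_T^*-V_T^{\rm in}=\begin{cases}\Theta(\sqrt T)&\text{if the machine halts from }(0,0),\\ O(1)&\text{otherwise}.\end{cases}
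$$

No transition enters home from elsewhere. So (1) forces zero mass on the departure, at every capacity and under every prior. All the re-solving policies of Chen (2026), including the thresholded ones, therefore stay at home. For a halting machine they lose $\Omega(\sqrt T)$ against the optimal policy itself, so no choice of schedule or benchmark improves their rate.

Let $\hat p_T$ be the empirical distribution of the $T$ requests. A *hindsight-type benchmark* is $T\,\mathbb E[g(\hat p_T)]$, where $g$ is Lipschitz and has a semialgebraic description with rational coefficients. The state-free hindsight LP has this form.

**Corollary 5.3.** *No algorithm takes every regular rational instance with two resources and two request types and returns a hindsight-type benchmark equal to $V_T^*+o(\sqrt T)$.*

## 6 Decidable cases

Consider an arbitrary instance. LP duality provides $\lambda\ge0$, $\gamma$, $h$ and $\mu$ with $G(\rho)=\gamma+\lambda^\top\rho$ and

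$$
\ell(s,j,a):=\gamma+\lambda^\top c(s,j,a)-r(s,j,a)+h_s-\sum_{s'}P(s'\mid s,a)h_{s'}+\mu_{sj}-\sum_{j'}p_{j'}\mu_{sj'}\ \ge0.
$$

Fix any such solution.

An *end component* is a set of states, with a nonempty set of actions at each, that is closed and strongly connected under those actions. The maximal ones are disjoint and computable in polynomial time (de Alfaro, 1997). Partition $\mathcal S$ into *blocks*: the maximal end components, and singletons for the remaining states. For $s$ in a block $E$, the pair $(s,a)$ is *internal* if $P(E\mid s,a)=1$ and an *exit* otherwise. Let $\mathrm{succ}(e)$ be the set of blocks that exit $e$ reaches with positive probability.

Let $Z_E$ be the cone of all $\zeta\ge0$ that satisfy (1) and are supported on triples with $(s,a)$ internal to $E$ and $\ell(s,j,a)=0$. Record time and resource use by

$$
U(\zeta)=\sum_{s,j,a}\zeta_{sja}\,\bigl(1,c(s,j,a)\bigr)\in\mathbb R_+^{1+m}.
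$$

Put $K_E=U(Z_E)$. Let $K_0$ be the cone spanned by the resource axes with $\lambda_i=0$. Starting from $W_0(E)=\mathbb R^{1+m}_+$, define

$$
W_{n+1}(E)=K_E+\Bigl(K_0\ \cup\bigcup_{e\text{ exit of }E}\ \bigcap_{E'\in\mathrm{succ}(e)}W_n(E')\Bigr). \tag{6}
$$

In words, one spends part of the stock in $E$ without loss. The rest must be worthless, or usable after every outcome of some exit. The sets $W_n(E)$ decrease in $n$, and each is a finite union of polyhedral cones.

**Theorem 6.1.** *Let $E_1$ be the block of $s_1$. If $(1,\rho)\in W_n(E_1)$ for every $n$, then $\mathrm{Reg}_T=o(T)$. Otherwise $\mathrm{Reg}_T=\Theta(T)$.*

**Corollary 6.2.** *For rational instances, deciding whether $\mathrm{Reg}_T=o(T)$ is $\Pi^0_1$-complete. With one resource it can be done in polynomial time.*

Write $s\rightsquigarrow s'$ if some policy with unlimited time and resources reaches $s'$ from $s$ almost surely.

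**Proposition 6.3.** *Suppose the stationary LP has a unique optimum. Then $\mathrm{Reg}_T=o(T)$ if and only if $s_1\rightsquigarrow s$ for all $s\in\mathcal R^*$ and every two states of $\mathcal R^*$ are comparable under $\rightsquigarrow$. For rational data, this can be checked in polynomial time.*

Under uniqueness, this condition is the exact replacement for irreducibility and entrance as far as sublinear regret is concerned.

## 7 Conclusion

With a controlled Markov state and two resources, the ratio of inventory to remaining time can store a computation. As a result, tightness of the fluid LP is undecidable. The regularity assumptions remove this difficulty at order $T$, but it remains at order $\sqrt T$. Our constructions rely on irreversible transitions, so communicating systems are the natural class in which to seek a tight benchmark. We also leave open whether the square-root question is decidable with one resource.

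## Appendix A Proofs for Section 3

### A.1 Plans and policies

**Number of moves.** Let $M$ be the number of moves made. Any $|Q|$ consecutive moves include one out of an operation, and such a move enters an audit state with probability $3/4$. Hence, under every plan or policy, $\mathbb P(M>n|Q|)\le4^{-n}$ and $\mathbb EM\le2|Q|$.

**From policies to plans.** Fix the requests and the internal randomness of a policy. Deleting its null rounds then gives a plan, which stops when the process stops. The true final registers differ from those of the plan by $-Me_w$. So a policy started from $(s,z)$ that plays $n_{\rm pr}$ prize loops satisfies

$$
\mathbb E\bigl[\|z^{\rm end}\|-b\,n_{\rm pr}\bigr]\ge D(s,z)-2|Q|. \tag{A.1}
$$

At the end of the process, $H\ge0$ and $B_i>-6$, so $B_i\ge|B_i|/8-7$. Since $w=7H-B_1-B_2$, we also have $\|z\|\le13H+2|B_1|+2|B_2|$. Therefore

$$
\tfrac{13}{16}H+B_1+B_2\ge\tfrac1{16}\|z^{\rm end}\|-14. \tag{A.2}
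$$

**From honest plans to policies.** Suppose no null action has been played and the registers are $z$. Take an honest plan for a vector $\hat z$ with $\|\hat z-z\|\le2$. Let $(\hat H,\hat B_1,\hat B_2)$ be the stock corresponding to $\hat z$. Then $|\hat H-H|\le2$ and $|\hat B_i-B_i|\le8$. The plan ends at zero, so its loops use exactly this stock.

Round each duration down, execute the resulting schedule, and then play the null action. The plan has at most $M+2$ loop segments, so rounding removes at most $M+2$ units of duration.

The schedule exceeds the remaining time by at most $M+2$ and each inventory by at most $3M+8$. Every scheduled round uses at least one unit of each resource, so the stopping rule cuts off at most $3M+8$ rounds. In total,

$$
\text{the executed loops fall short of the planned durations by at most }4M+10. \tag{A.3}
$$

Here $M$ counts the moves of the uncut schedule.

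### A.2 Proof of Lemma 3.1

**Basic properties.** Stopping at once gives $D(s,z)\le\|z\|$.

Every loop has $d_w\le0$ and $d_x+d_y\le0$, and the prize loop has $d_x+d_y=-1$. If a path leads from $(w,x,y)$ to $(w',x',y')$, then $w'\le w$, and its prize duration is at most $x+y+|x'|+|y'|$. Its cost is therefore at least $w^--b(x+y)$. This proves finiteness and part 1.

Scaling all durations proves homogeneity. Using the same plan from two starting vectors proves the Lipschitz bound.

**Tests, choices and coins.** At a test, looping for duration $\theta$ costs $|N|+|1-\theta|-b\theta\,\mathbf 1\{\text{prize}\}$. This is smallest at $\theta=1$, which gives part 2.

Choices and coins have no loops. The cost $\|z\|$ of stopping is at least $D(s',z)$ for every state $s'$. Conditioning on the first move therefore gives part 3.

**Operations.** Let $z^*$ be the vector (4). If the plan loops until register $\sigma$ equals $\delta$, the registers are

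$$
z'=z^*+\delta\bigl(\alpha e_w+e_\sigma-k^{-1}e_{\bar\sigma}\bigr),\qquad\|z'-z^*\|\le3|\delta|.
$$

The state $\mathrm{audit}_{\bar\sigma}$ has no prize and cannot change register $\sigma$. Hence $D(\mathrm{audit}_{\bar\sigma},z')\ge|\delta|$. Whether the plan now stops or moves, its cost is at least

$$
\tfrac34D(\mathrm{audit}_{\bar\sigma},z')+\tfrac14D\bigl((v',\bar\sigma),z'\bigr)
\ge\tfrac34|\delta|+\tfrac14\Bigl(\tfrac1kF\bigl(v',k(N-\alpha)\bigr)-3|\delta|\Bigr).
$$

The terms in $|\delta|$ cancel, which proves part 4. ∎

### A.3 Proof of Proposition 3.2

Every action has $r\le1+c_1+c_2$, so $G\le7+u$. Equality is attained in $\mathrm{audit}_x$ by giving mass $1-u$ to the loop $-e_w$ and mass $u$ to the loop $-e_x$.

Put $N=1/u-1$ and $b=0$. The initial registers are $uT(Ne_w+e_x)$.

**Safe positions.** The loops of the honest plan earn $(7+u)T$ by (3). By (A.3),

$$
\mathrm{Reg}_T\le13(4\,\mathbb EM+10)\le234|Q|.
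$$

**Unsafe positions.** We have $F\ge0$. By Lemma 3.1, a position with $F=0$ has a nonnegative number, and that number is zero if the node is a test. Such a position has a successor with $F=0$ at a choice, and only such successors at a coin or an operation. Staying in $\{F=0\}$ is therefore a safe strategy. So an unsafe position has $F(v,N)>0$.

By (3), the total reward equals $(7+u)T$ minus the final value of $H+B_1+B_2$. Then (A.1), (A.2) and homogeneity give

$$
\mathrm{Reg}_T\ge\tfrac1{16}\bigl(uT\,F(v,N)-2|Q|\bigr)-14.
$$

Also $\mathrm{Reg}_T\le8T$, since rewards are nonnegative. ∎

## Appendix B Proofs for Section 4

### B.1 Proof of Corollary 4.2

The set $\{u\in(0,1]:g(u)\ge7+u\}$ is semialgebraic, so it is a finite union of points and intervals. By Theorem 4.1 it contains every unit fraction. It therefore contains an interval $(0,u_0)$. The last claim follows from Theorem 4.1. ∎

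### B.2 Proof of Theorem 4.3

In the program of Section 4.2, every cycle contains an operation and every multiplier is at least $5/3$.

Consider a branch on $\nu$ reached with a positive integer $N$. By (5), the verifier of *positive* is safe exactly when $\nu\mid N$. The verifier of *zero* is safe exactly when $\nu\nmid N$. Nature may always enter the verifier, so a safe strategy makes only true claims.

Under true claims, $N$ remains a positive integer at instruction nodes and encodes the machine's counters. All verifiers that are entered are safe. The only remaining way to fail is to reach a halting test, which happens with $N\ge1$. Hence the first instruction with $N=2^i$ is safe exactly when the machine does not halt from $(i,0)$.

Apply Proposition 3.2 to Minsky's fixed machine, with $u=1/(2^i+1)$ and $C=234|Q|$. ∎

## Appendix C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Safety follows as in Appendix B.2. The only change is that a halting instruction is now safe, by (5) with $\nu=1$.

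If the machine halts, then with positive probability the honest plan avoids every verifier and audit on its finite path to the prize. It arrives with a positive register on its current side, so $\eta>0$.

Now suppose that the machine does not halt. We show that a false claim costs at least as much as the prize could return.

**Step 1: the prize is worth little when $N$ is large.** Let $\varphi(N)=-4^{-N}/8$. We claim that $F(v,N)\ge\varphi(N)$ at every position. Put

$$
\kappa=\sup_{v,N}\bigl(\varphi(N)-F(v,N)\bigr)^+\le b.
$$

If $N\le1$, then $\varphi(N)\le-b\le F(v,N)$. If $N>1$ and $v$ is a test, then $F(v,N)>0$.

If $N>1$ and $v$ is an operation, then $\varphi(N)\le\varphi(k(N-\alpha))/(4k)$. This is an equality for subtraction, and it holds for multiplication because $\varphi$ is negative and increasing. Part 4 of Lemma 3.1 now gives $\varphi(N)-F(v,N)\le\kappa/4$.

Choices and coins keep $N$ and form no cycle, so part 3 extends the bound $\kappa/4$ to them. Thus $\kappa\le\kappa/4$, and $\kappa=0$.

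**Step 2: verifiers.** Let $\nu\in\{2,3\}$, $0\le i\le\nu$, and let $N\ge-1$ be an integer. We claim that

$$
F(v_{\nu,i},N)\ge\tfrac18\,4^{-N}\,\mathbf 1\{N\not\equiv i\bmod\nu\}.
$$

Use induction on $N$. For $N=-1$, part 1 of Lemma 3.1 gives $F\ge1-b\ge1/2$. For $N\ge0$ and $i\ge1$, apply part 4.

For $N\ge0$ and $i=0$, the successor $v_{\nu,\nu}$ has just been treated. The other successor is a test without a prize, where $F\ge N$. If $N\not\equiv0$, then $N\ge1$, so the claim holds there too.

**Step 3: the run of the machine.** Let $F_n$ be the value of $F$ at the position reached after $n$ instructions under true claims.

At a branch, the coin of the false claim has value at least $\frac12(4^{-N}/8+\varphi(N))=0$, by Steps 1 and 2. The coin of the true claim has value at least $F_{n+1}/(8k)$, where $k$ is its multiplier. At an increment, $F_n\ge F_{n+1}/(4\nu)$.

In every case $F_n^-\le F_{n+1}^-/4$. The run is infinite and $F_n^-\le b$ for all $n$, so $F_0^-=0$. ∎

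### C.2 Proof of Theorem 5.2

**Step 1: regularity.** Every action has $r\le1+c_1+c_2$, with equality only for matched actions at home. Always matching consumes $(3,3)$ on average. So $G(\rho)=7$, and always matching is the unique optimum. Its target class consists of the initial state alone, so the instance is regular.

Let $X_t$ be the number of type 1 requests minus the number of type 2 requests in the first $t$ rounds. This is a simple random walk, and $\mathbb E|X_T|=\sqrt{2T/\pi}+O(1)$. Let $\Lambda$ be $7T$ minus the total reward.

**Step 2: a policy that stays at home.** The *quota policy* matches each request unless the matching action has already been used $\lceil T/2\rceil$ times. In that case it plays the other of $a^1,a^2$.

It makes at most $|X_T|/2$ mismatches. It uses between $3T-1$ and $3T+1$ units of resource 1 and $3T$ units of resource 2, so nothing runs out before round $T$. Hence

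$$
\Lambda\le|X_T|/16+1. \tag{C.1}
$$

**Step 3: a matching lower bound.** Fix a policy. Assume that it never departs, or that the machine does not halt.

Let $\vartheta$ be the number of rounds before the departure, or the total number of rounds played if there is none. Suppose these rounds contain $n_{\rm mis}$ mismatches and $n_0$ null actions. After them the registers are $(w_0,x_0,0)$, where

$$
H_0:=w_0+x_0\ge T-\vartheta,\qquad|X_\vartheta-x_0|\le2n_{\rm mis}+n_0. \tag{C.2}
$$

Let $H,B_1,B_2$ denote final values. The deduction of $1/32$ applies in $H_0-H$ rounds, so

$$
\Lambda=H+B_1+B_2+\frac{n_{\rm mis}}8+\frac{H_0-H}{32}-\frac{n_{\rm pr}}{512}.
$$

Since $H\ge n_0$ and $\frac{31}{32}-\frac{13}{16}\ge\frac1{16}$, inequality (A.2) gives

$$
16\Lambda\ge2n_{\rm mis}+n_0+\frac{H_0}2+\Gamma-224,\qquad\Gamma:=\|z^{\rm end}\|-\frac{n_{\rm pr}}{32}. \tag{C.3}
$$

Put $\delta=|w_0-x_0|=|H_0-2x_0|$. If there is no departure, then $\Gamma\ge\delta$.

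Otherwise, condition on the history up to the decision to depart. The balance loop preserves $w-x$, so $\Gamma\ge\delta-1$ if the balance state is entered. The vector $(w_0,x_0,0)$ is at distance $\delta$ from $\frac{H_0}2(e_w+e_x)$. If $(v_0,x)$ is entered, then (A.1) and Lemmas 3.1 and 5.1 bound the conditional mean of $\Gamma$ below by

$$
\tfrac{H_0}2F(v_0,1)-\delta-O(1)\ge-\delta-O(1).
$$

Weighting the two outcomes by $3/4$ and $1/4$ gives at least $\delta/2-O(1)$.

Let $L=\max\{H_0/2,|x_0|\}$. Then $H_0/2+\delta/2\ge L$, so (C.3) yields

$$
16\,\mathbb E\Lambda\ge\mathbb E[2n_{\rm mis}+n_0+L]-O(1).
$$

Let $\vartheta'$ be the departure round, or $\vartheta$ if there is none. This is a stopping time at which $x_0$ and $H_0$ are known, and $0\le\vartheta'-\vartheta\le1$. Given the history through $\vartheta'$, the mean of $|x_0+X_T-X_{\vartheta'}|$ is at most

$$
\sqrt{x_0^2+H_0}\le\sqrt{L^2+2L}\le L+1.
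$$

With (C.2), this gives $\mathbb E|X_T|\le\mathbb E[2n_{\rm mis}+n_0+L]+2$. Therefore $\mathbb E\Lambda\ge\mathbb E|X_T|/16-O(1)$.

Together with (C.1), this proves the formula for $V_T^{\rm in}$ and settles the non-halting case.

**Step 4: a better policy when the machine halts.** Now let $\vartheta$ be the first $t$ with $|X_t|\ge(T-t)/2$, and put $H_0=T-\vartheta$. Then

$$
H_0/2\le|X_\vartheta|\le H_0/2+1.
$$

For $t<\vartheta$, both request counts $(t\pm X_t)/2$ are below $T/2$. So the quota policy matches every request through round $\vartheta$, and $x=X_\vartheta$ at that time.

Follow the quota policy, but depart after round $\vartheta$ if $\vartheta<T$ and $X_\vartheta>0$. The registers are then within distance 2 of $\hat z=\frac{H_0}2(e_w+e_x)$. From $(v_0,x)$, use the rounded honest plan for $\hat z$. In the balance state, schedule $H_0$ loops, which also take $\hat z$ to zero.

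The argument for (A.3) applies, with the departure counted as one more move. The conditional expected loss after a departure is therefore at most

$$
\frac{H_0}{32}-\frac14\cdot\frac{\eta H_0}{2}\cdot\frac1{512}+O(1)=\Bigl(\frac1{16}-\frac\eta{2048}\Bigr)X_\vartheta+O(1).
$$

Use (C.1) on the other paths, and note that $X_\vartheta\le\mathbb E[|X_T|\mid X_1,\dots,X_\vartheta]$. This gives

$$
\mathbb E\Lambda\le\tfrac1{16}\mathbb E|X_T|-\tfrac\eta{2048}\mathbb EX_\vartheta^++O(1).
$$

Also $\mathbb E|X_T|\le\mathbb E\sqrt{X_\vartheta^2+H_0}\le\mathbb E|X_\vartheta|+1$. By symmetry, $\mathbb EX_\vartheta^+=\frac12\mathbb E|X_\vartheta|=\Omega(\sqrt T)$. Thus $V_T^*-V_T^{\rm in}=\Omega(\sqrt T)$. The matching upper bound follows from $V_T^*\le7T+O(1)$. ∎

### C.3 Proof of Corollary 5.3

Apply such an algorithm to the instance of Theorem 5.2, and view its output $g$ as a function of the frequency of type 1.

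The difference quotients of $g$ at $1/2$ are bounded and semialgebraic. Hence the one-sided derivatives $g'_-$ and $g'_+$ exist there. For each $\varepsilon>0$ there is then a $C_\varepsilon$ with

$$
\bigl|g(\tfrac12+t)-g(\tfrac12)-g'_+t^++g'_-t^-\bigr|\le\varepsilon|t|+C_\varepsilon t^2.
$$

Substituting $t=X_T/(2T)$ gives

$$
T\,\mathbb E\,g(\hat p_T)=Tg(\tfrac12)-\tfrac14(g'_--g'_+)\,\mathbb E|X_T|+o(\sqrt T).
$$

If this equals $V_T^*+o(\sqrt T)$, then by Theorem 5.2 the machine runs forever exactly when $g'_--g'_+=1/4$. That equality is a first-order sentence over the reals with rational coefficients, so it is decidable (Tarski, 1951). This would decide halting. ∎

## Appendix D Proofs for Section 6

### D.1 Common ingredients

**Hoffman's bound.** The distance to a fixed nonempty polyhedron is at most a constant times the total violation of its defining constraints (Hoffman, 1952). In particular, if $A_1,\dots,A_k$ are finite unions of polyhedral cones, there is a $C$ such that, for all $Y$,

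$$
\operatorname{dist}\Bigl(Y,\bigcap_iA_i\Bigr)\le C\sum_i\operatorname{dist}(Y,A_i). \tag{D.1}
$$

To see this, pick a nearest cone in each union. Their intersection contains the origin, and there are finitely many possible selections.

**Few exits.** Every nonempty family of blocks contains a block whose exits each leave the family with positive probability. Otherwise, select in each block an exit that stays in the family. A bottom strongly connected component of the resulting graph has at least two blocks. With the internal pairs it forms an end component, contradicting maximality.

Removing such blocks one at a time orders the blocks so that every exit can lead to an earlier block. Let $p_{\min}$ be the least positive transition probability. From any history, the chance that fewer than $|\mathcal S|$ further exits are used is at least $p_{\min}^{|\mathcal S|}$. So the expected number of exits is bounded uniformly over policies.

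Within a block, any state can be reached in bounded expected time by choosing internal actions uniformly at random.

**Dual identities.** For every $\zeta$ satisfying (1), the terms in $h$ and $\mu$ cancel, and

$$
\sum r\,\zeta=(\gamma,\lambda)^\top U(\zeta)-\sum\ell\,\zeta. \tag{D.2}
$$

Extend any policy to $T$ rounds by null actions, and let $R$ be $TG(\rho)$ minus its value. Write $\ell_t$ for the value of $\ell$ in round $t$. The terms in $\mu$ have mean zero and those in $h$ telescope in expectation, so

$$
R=\mathbb E\sum_{t\le T}\ell_t+\lambda^\top\mathbb EB^{\rm end}+O(1). \tag{D.3}
$$

Inventories are bounded below by a constant. So the number of rounds with $\ell_t>0$ has mean $O(R^++1)$, and so does $|B_i^{\rm end}|$ whenever $\lambda_i>0$.

**Approximate balance.** Let $\zeta$ count the triples played in an arbitrary, possibly random, interval of rounds. Up to a boundary term of at most one, its residuals in (1) are increments of the martingales

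$$
\sum_t\mathbf 1\{S_t=s\}\bigl(\mathbf 1\{J_t=j\}-p_j\bigr),\qquad\sum_t\bigl(\mathbf 1\{S_{t+1}=s'\}-P(s'\mid S_t,A_t)\bigr).
$$

Here $S_t,J_t,A_t$ are the state, request and action of round $t$. By Doob's inequality, the largest residual over all intervals has mean $O(\sqrt T)$.

### D.2 Proof of Theorem 6.1

**Step 1: linear regret.** Fix a policy, and cut the $T$ rounds into phases at the rounds in which it uses an exit. Phase $i$, if it occurs, starts in a block $E_i$ with a stock $Y_i$ of remaining time and inventory. A phase may be empty. Let $\zeta_i$ count its triples, excluding the exit round.

By Appendix D.1, there is a random variable $\Delta$ with $\mathbb E\Delta=O(\sqrt T+R^+)$ such that

$$
\operatorname{dist}\bigl(U(\zeta_i),K_{E_i}\bigr)\le\Delta\ \text{ for all }i,\qquad\operatorname{dist}\bigl((0,B^{\rm end}),K_0\bigr)\le\Delta.
$$

If phase $i$ is the last, then $\operatorname{dist}(Y_i,W_{n+1}(E_i))\le2\Delta$. If it ends with an exit $e$, then (6) and (D.1) give

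$$
\operatorname{dist}\bigl(Y_i,W_{n+1}(E_i)\bigr)\le\Delta+O(1)+C_n\sum_{E'\in\mathrm{succ}(e)}\operatorname{dist}\bigl(Y_{i+1},W_n(E')\bigr).
$$

The stock $Y_{i+1}$ is determined before the transition, and each $E'$ is then drawn with probability at least $p_{\min}$.

Let $d_n(i)$ be the mean of $\operatorname{dist}(Y_i,W_n(E_i))$, counted as zero when phase $i$ does not occur. We obtain

$$
d_{n+1}(i)\le2\,\mathbb E\Delta+O(1)+\frac{C_n}{p_{\min}}\,d_n(i+1),\qquad d_0(i)=O(1).
$$

For each fixed $n$, it follows that

$$
T\operatorname{dist}\bigl((1,\rho),W_n(E_1)\bigr)=d_n(1)=O(\sqrt T+R^+),
$$

uniformly over policies. If $(1,\rho)$ lies outside the closed set $W_n(E_1)$, this forces $R=\Omega(T)$.

**Step 2: the limit sets.** Let $W(E)=\bigcap_nW_n(E)$ and take $Y\in W(E)$. For each $n$, (6) splits $Y$ into two nonnegative, and hence bounded, parts. Pass to a subsequence along which both parts converge and the same alternative in (6) is used.

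The sets are closed and decreasing, so $Y=U(\zeta)+Y'$ with $\zeta\in Z_E$. Either $Y'\in K_0$, or there is an exit $e$ with $Y'\in W(E')$ for all $E'\in\mathrm{succ}(e)$.

**Step 3: sublinear regret.** Each nonzero $\zeta\in Z_E$ induces an action rule with invariant measure $q$. The support of $q$ splits into closed irreducible classes, and the restriction of $\zeta$ to a class is again in $Z_E$. Thus $Z_E$ is generated by finitely many flows $\zeta^{(k)}$ of mass one, each inducing an irreducible chain.

Fix $\varepsilon>0$, and ignore the limits on time and inventory for now. Start with $Y=(1,\rho)$ and repeat the following.

1. Split $Y=U(\zeta)+Y'$ as in Step 2, and write $\zeta=\sum_k\theta_k\zeta^{(k)}$.
2. For each $k$, travel by internal pairs to the support of $\zeta^{(k)}$ and run its rule for $\lfloor(1-\varepsilon)\theta_kT\rfloor$ rounds.
3. If $Y'\in K_0$, stop. Otherwise travel to the state of the exit $e$, use it, and set $Y=Y'$.

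The expected number of runs and the expected travel time are $O(1)$. Only finitely many chains occur, and each run lasts at most $T$ rounds. By the ergodic theorem, the reward and consumption of each run deviate from their stationary values by $o(T)$ in conditional expectation, uniformly.

Total use of time and resources is therefore within $o(T)$, in $L^1$, of $(1-\varepsilon)T((1,\rho)-Y')$, where $Y'\in K_0$ is the final remainder. By (D.2) and $(\gamma,\lambda)^\top Y'=0$, the total reward is within $o(T)$, in $L^1$, of $(1-\varepsilon)TG(\rho)$.

Since $\rho>0$, the whole schedule fits within the true limits with probability $1-o(1)$. Letting $\varepsilon\to0$ proves $\mathrm{Reg}_T=o(T)$. ∎

### D.3 Proof of Corollary 6.2

For rational data, choose a rational dual solution. The sets $W_n(E)$ are then computable, so the instances with linear regret are recursively enumerable. Hardness is Theorem 4.3.

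Now let $m=1$. Each $K_E$ is either $\{0\}$ or a closed sector of the quadrant, possibly a single ray. Two LPs compute its boundary rays. These rays and the two axes divide the punctured quadrant into $O(|\mathcal S|)$ *cells*, each a ray or an open sector.

We claim that every $W_n(E)$ consists of the origin and a union of cells. This holds for $W_0(E)$ and $K_0$, and it is preserved by unions and intersections. Suppose $A$ is a closed set of this form and $K_E\ne\{0\}$. Then $K_E+A$ is the smallest sector containing both sets, and its boundary rays are among those listed. This proves the claim.

The decreasing iteration (6) therefore stabilizes after $O(|\mathcal S|^2)$ steps, each of which takes polynomial time. ∎

### D.4 Proof of Proposition 6.3

In a finite Markov decision process, maximal reachability probabilities are attained and computable in polynomial time (Baier and Katoen, 2008, Section 10.6). So the condition can be checked in polynomial time.

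**Necessity.** Take policies with $R=o(T)$, and let $\zeta$ be their frequency vector over all $T$ rounds. By Appendix D.1, $\zeta$ satisfies (1), (2) and complementary slackness up to errors of mean $o(1)$. By (D.2), these conditions define the optimal set $\{\zeta^*\}$. Hoffman's bound gives $\mathbb E\|\zeta-\zeta^*\|\to0$.

Thus all states of $\mathcal R^*$ are visited with probability tending to one. This forces $s_1\rightsquigarrow s$ for each $s\in\mathcal R^*$. If two states of $\mathcal R^*$ were incomparable, then after the first was visited, the other would be missed with probability bounded away from zero.

**Sufficiency.** Split $\mathcal R^*$ into the closed irreducible classes of the chain induced by $\zeta^*$, and pick a state in each. The relation $\rightsquigarrow$ is transitive, so these states can be ordered with each almost surely reachable from the previous one, starting from $s_1$.

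Visit them in this order, and run the optimal rule in class $C$ for $\lfloor(1-\varepsilon)Tq^*(C)\rfloor$ rounds. The travel times are $o(T)$ in probability. By the ergodic theorem, with probability $1-o(1)$ the schedule fits within the limits and earns $(1-\varepsilon)TG(\rho)-o(T)$. Letting $\varepsilon\to0$ completes the proof. ∎
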